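\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Control of the Nonlocal Thermistor Equation\\ through an Exact Increment Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nonlocal thermistor equation controlled by a heat transfer coefficient $\beta$ with $0<m\le\beta\le M$, and give short proofs of the results of Sidi Ammi and Torres on this problem, in corrected form. The tool is an exact formula for the difference of two costs. It gives existence of an optimal control for Lipschitz conductivities bounded away from zero and bounded initial data, and the optimality system when the conductivity is also $C^1$. Uniqueness follows in one line when $m$ is above an explicit threshold, and the optimal control is then the constant $m$. The original uniqueness theorem assumes that $m$ is large in its proof, but not in its statement. We show by an example that the unrestricted statement is false.
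\end{abstract}

\section{Introduction}
\label{sec:1}

Fix a bounded Lipschitz domain $\Omega\subset\mathbb{R}^N$ with outer normal $\nu$, and a time $T>0$. Write $Q_T=\Omega\times(0,T)$ and $S_T=\partial\Omega\times(0,T)$. The subject of this note is the control of the problem
\begin{equation}
\label{state}
\begin{gathered}
u_t-\Delta u=F(u):=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}\quad\text{in }Q_T,\\
\partial_\nu u+\beta u=0\quad\text{on }S_T,\qquad u(0)=u_0\quad\text{in }\Omega.
\end{gathered}
\end{equation}
The unknown $u$ is the temperature of a conductor heated by a current, $f$ is its electrical conductivity, and $\lambda>0$ measures the squared voltage. The control $\beta$ sets the rate of cooling through the boundary. Problem \eqref{state} is a reduced form of the thermistor system, which couples a heat equation to an elliptic equation for the potential. See \citet{Lacey} for the reduction and \citet{AC} for the full system.

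The heat transfer coefficient was used as a control by \citet{LW}. For the two-dimensional thermistor system, this choice is studied by \citet{HLP} in the stationary case and by \citet{Hrynkiv} in the evolution case. The control of \eqref{state} is the subject of \citet{ST}, cited below as [ST]. That paper treats existence of an optimal control (Theorem~3.1), differentiability of the state (Theorem~4.1), a projection formula (Lemma~4.4), and uniqueness (Theorem~5.2). Its arguments are a passage to the limit in the nonlinear equation, weak compactness of difference quotients, $L^k$ estimates of the adjoint state with $k\to\infty$, and a coupled energy estimate for two solutions of the optimality system. Solvability of the state and adjoint equations and boundedness of the state are taken from other papers. More recently, \citet{CM} developed a first and second order theory for Robin coefficient control with a local $C^2$ nonlinearity, based on H\"older regularity and the implicit function theorem.

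We replace the separate arguments of [ST] by one identity. For the cost $J$ defined below and any two controls $\beta$ and $\gamma$,
\[
J(\gamma)-J(\beta)=\int_{S_T}(\gamma-\beta)(\gamma+\beta-up)\,ds\,dt ,
\]
where $u$ is the state of $\beta$ and $p$ solves a linear backward equation. Both $u$ and $p$ have explicit bounds that do not involve the controls. The only outside input is the basic $L^2$ theory of linear parabolic equations.

The idea of building an adjoint equation from a secant of the nonlinearity is not ours. It is the averaged adjoint method of shape optimization \citep{Sturm,LS}. Exact increment formulas for semilinear evolution equations are studied by \citet{CPSA}, and uniqueness under a smallness condition on the adjoint state appears in \citet{ADH}. Our contribution is the application to \eqref{state}. It works because the adjoint secants of $F$ are uniformly bounded on $L^\infty(\Omega)$.

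The uniqueness statement needs care. Theorem~5.2 of [ST] is printed with no condition on the lower bound $m$ of the controls, while the last step of its proof takes $m$ sufficiently large. We prove uniqueness of the optimal control under that condition, with an explicit threshold. We do not prove the unrestricted statement, because it is false: Section~\ref{sec:6} gives data with two optimal controls. For tracking-type costs, non-uniqueness was shown by \citet{Pighin} and \citet{CH}. Like Pighin, we adjust a parameter until two competing minima have equal value. We also correct a sign and remove a superfluous condition in the optimality system (Remark~\ref{rem:corr}).

\section{Outline and hypotheses}
\label{sec:2}

Let $0<m\le M$. The admissible controls and the cost are
\[
U_M=\{\beta\in L^\infty(S_T): m\le\beta\le M\},\qquad
J(\beta)=E(\beta)+\int_{S_T}\beta^2,\qquad E(\beta)=\int_{Q_T}u(\beta),
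\]
where $u(\beta)$ solves \eqref{state}. Controls are regarded as functions on $S_T$, since only their boundary values matter. A control $\overline\beta\in U_M$ is optimal if
\begin{equation}
\label{P}
J(\overline\beta)=\min_{\beta\in U_M}J(\beta).
\end{equation}

Section~\ref{sec:3} proves the increment formula and solves \eqref{P}. Section~\ref{sec:4} obtains the optimality system, and Section~\ref{sec:5} proves uniqueness for large $m$. The counterexample in Section~\ref{sec:6} is not used in these proofs.

We work under the following hypotheses.

\smallskip
(H1) $f:\mathbb{R}\to\mathbb{R}$ is Lipschitz, with constant $L$.

(H2) $f\ge c_0$ for some constant $c_0>0$.

(H3) $u_0\in L^\infty(\Omega)$.
\smallskip

\noindent These are the hypotheses of [ST], without an upper growth bound that we do not need. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $c$ for a generic constant, and we set
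\begin{equation}
\label{const}
a=c_0|\Omega|,\qquad K=\frac{3\lambda L}{a^2},\qquad
R=\Big(\|u_0\|_\infty+\frac{\lambda f(0)T}{a^2}\Big)e^{KT},\qquad P=Te^{KT}.
\end{equation}
None of these four numbers depends on $m$ or $M$.

All solutions are weak solutions in
\[
W=\{z\in L^2(0,T;H^1(\Omega)): z_t\in L^2(0,T;H^1(\Omega)')\}.
\]
Thus the equations $z_t-\Delta z=g$ and $\partial_\nu z+\beta z=h$ mean that, for almost every $t$,
\[
\langle z_t,v\rangle+\int_\Omega\nabla z\cdot\nabla v+\int_{\partial\Omega}\beta zv
=\int_\Omega gv+\int_{\partial\Omega}hv\qquad\text{for all }v\in H^1(\Omega).
\]
The space $W$ embeds continuously in $C([0,T];L^2(\Omega))$, and $\frac{d}{dt}\int_\Omega zy=\langle z_t,y\rangle+\langle y_t,z\rangle$ for $z,y\in W$. We use three standard facts. The first two also apply to backward problems, by reversing time.

\smallskip
(F1) \emph{Linear solvability} \citep[Ch.~III, \S1]{Lions71}. Let $0\le\beta\le M$, and let $B(t)$ be a measurable, uniformly bounded family of linear operators on $L^2(\Omega)$. For square integrable $g$, $h$, $z_0$, the problem
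\[
z_t-\Delta z=Bz+g,\qquad\partial_\nu z+\beta z=h,\qquad z(0)=z_0
\]
has exactly one solution, and $\|z\|_W\le c\,(\|g\|_{L^2(Q_T)}+\|h\|_{L^2(S_T)}+\|z_0\|_2)$. The constant depends only on $\Omega$, $T$, $M$ and a bound for $\|B(t)\|$.

(F2) \emph{Comparison.} If moreover $B=0$ and $g,h,z_0\le0$, then $z\le0$. This follows by testing with $z^+$, which is justified in \citet{Wachsmuth}.

(F3) \emph{The trace map $W\to L^2(S_T)$ is compact.} Indeed, $W$ embeds compactly in $L^2(Q_T)$ \citep[Ch.~1, Theorem~5.1]{Lions69}, and the multiplicative trace inequality gives $\|z\|^2_{L^2(S_T)}\le c\|z\|_{L^2(Q_T)}\|z\|_W$.

\section{Existence of an optimal control}
\label{sec:3}

\begin{theorem}
\label{thm:exist}
Under (H1)--(H3), every $\beta\in U_M$ has a unique state $u(\beta)\in W$, this state is bounded, and problem \eqref{P} has a solution.
\end{theorem}

We prepare the proof by writing differences of $F$ in linear form. For $u,v\in L^2(\Omega)$, put $I(u)=\int_\Omega f(u)\ge a$, and let $q=(f(v)-f(u))/(v-u)$ where $v\ne u$. Where $v=u$, let $q=f'(u)$ if $f\in C^1$, and $q=0$ otherwise. Then $|q|\le L$. Consider the following operator on $L^2(\Omega)$ and its adjoint:
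\begin{align*}
A_{u,v}\,z&=\frac{\lambda}{I(v)^2}\Big(qz-\frac{I(u)+I(v)}{I(u)^2}\,f(u)\int_\Omega qz\Big),\\
A_{u,v}^*\,p&=\frac{\lambda q}{I(v)^2}\Big(p-\frac{I(u)+I(v)}{I(u)^2}\int_\Omega f(u)p\Big).
\end{align*}
They satisfy
\begin{equation}
\label{secant}
F(v)-F(u)=A_{u,v}(v-u),\qquad
\|A_{u,v}\|\le c\,(1+\|u\|_2),\qquad
\|A_{u,v}^*p\|_\infty\le K\|p\|_\infty .
\end{equation}
The identity follows from $\int_\Omega q(v-u)=I(v)-I(u)$. The first bound follows from $I\ge a$ and $f(u)\le f(0)+L|u|$. For the last one, positivity of $f$ gives $|\int_\Omega f(u)p|\le I(u)\|p\|_\infty$, so
\[
\|A_{u,v}^*p\|_\infty\le\lambda L\Big(\frac{2}{I(v)^2}+\frac{1}{I(u)I(v)}\Big)\|p\|_\infty\le K\|p\|_\infty .
\]
For $u,v\in W$ we form $A_{u,v}$ at each time. The resulting family and its adjoint are admissible in (F1).

\begin{lemma}
\label{lem:bounds}
Let $\beta,\gamma\in U_M$. Problem \eqref{state} has a unique solution $u(\beta)$, and $|u(\beta)|\le R$. With $A=A_{u(\beta),u(\gamma)}$, the problem
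\begin{equation}
\label{secadj}
-p_t-\Delta p=A^*p+1,\qquad\partial_\nu p+\gamma p=0,\qquad p(T)=0
\end{equation}
has a unique solution $p_{\beta,\gamma}$, and $|p_{\beta,\gamma}|\le P$. The traces on $S_T$ obey the same bounds.
\end{lemma}

\begin{proof}
In both cases uniqueness follows from \eqref{secant} and (F1). After reversing time in \eqref{secadj}, both problems have the form $z_t-\Delta z=G(t,z)$, $z(0)=z_0$, with a homogeneous Robin condition. In both, $G(t,\cdot)$ is Lipschitz on bounded subsets of $L^2(\Omega)$, uniformly in $t$, and
\[
\|G(t,z)\|_\infty\le b+K\|z\|_\infty ,
\]
with $b=\lambda f(0)/a^2$ for \eqref{state} and $b=1$ for \eqref{secadj}.

Let $r(t)=(\|z_0\|_\infty+bt)e^{Kt}$ and $X=\{y\in L^2(Q_T):|y|\le r\}$. For $y\in X$, let $\Phi y$ solve the linear problem with source $G(t,y)$ and the same initial and boundary conditions. Since $r'\ge b+Kr$, we may apply (F2) to $\pm\Phi y-r$ and obtain $\Phi y\in X$. If $\Lambda$ is a Lipschitz constant of $G(t,\cdot)$ on $\{|z|\le r(T)\}$, then $d=\Phi y_1-\Phi y_2$ satisfies
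\[
\tfrac12\tfrac{d}{dt}\|d\|_2^2\le\Lambda\|y_1-y_2\|_2\|d\|_2,\qquad d(0)=0 .
\]
Multiply by $e^{-2\mu t}$ with $\mu>\Lambda$ and integrate. This shows that $\Phi$ contracts the norm $\|e^{-\mu t}\cdot\|_{L^2(Q_T)}$ by the factor $\Lambda/\mu$. Its fixed point in the closed set $X$ is the required solution. It is bounded by $r(T)$, which equals $R$ or $P$, and pointwise bounds on $H^1$ functions pass to their traces.
\end{proof}

\begin{lemma}[Increment formula]
\label{lem:incr}
Let $\beta,\gamma\in U_M$, $u=u(\beta)$, $A=A_{u,u(\gamma)}$ and $p=p_{\beta,\gamma}$. If $h\in L^2(S_T)$ and
\begin{equation}
\label{lin}
z_t-\Delta z=Az,\qquad\partial_\nu z+\gamma z=h,\qquad z(0)=0,
\end{equation}
then $\int_{Q_T}z=\int_{S_T}hp$. In particular,
\begin{equation}
\label{incr}
E(\gamma)-E(\beta)=-\int_{S_T}(\gamma-\beta)\,up .
\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{lin} with $p$ and \eqref{secadj} with $z$, and subtract. This gives $\frac{d}{dt}\int_\Omega zp=\int_{\partial\Omega}hp-\int_\Omega z$. Now integrate, using $z(0)=p(T)=0$. By \eqref{secant}, the difference $z=u(\gamma)-u$ solves \eqref{lin} with $h=-(\gamma-\beta)u$, which yields \eqref{incr}.
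\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The claims about the state are in Lemma~\ref{lem:bounds}. Suppose that $\beta_n\to\beta$ weakly in $L^2(S_T)$, with $\beta_n,\beta\in U_M$. By \eqref{secant} and (F1), the functions $p_{\beta,\beta_n}$ are bounded in $W$. By (F3), the products $u(\beta)p_{\beta,\beta_n}$ lie in a compact subset of $L^2(S_T)$. Hence \eqref{incr} gives $E(\beta_n)\to E(\beta)$. So $J$ is weakly sequentially lower semicontinuous on the weakly sequentially compact set $U_M\subset L^2(S_T)$, and attains its minimum there.
\end{proof}

\section{Characterization of optimal controls}
\label{sec:4}

In this section we add the hypothesis

\smallskip
(H4) $f\in C^1(\mathbb{R})$.
\smallskip

\noindent The operator $A_{u,u}$ is then the linearization of $F$:
\[
A_{u,u}\,z=\frac{\lambda f'(u)z}{I(u)^2}-\frac{2\lambda f(u)}{I(u)^3}\int_\Omega f'(u)z .
\]

\begin{theorem}
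\label{thm:diff}
Assume (H1)--(H4). Let $\beta\in U_M$ and $l\in L^\infty(S_T)$ satisfy $\beta+\varepsilon l\in U_M$ for small $\varepsilon>0$, and put $u=u(\beta)$. As $\varepsilon\downarrow0$, the quotient $\psi_\varepsilon=(u(\beta+\varepsilon l)-u)/\varepsilon$ converges strongly in $W$ to the solution of
\begin{equation}
\label{sens}
\psi_t-\Delta\psi=A_{u,u}\psi,\qquad\partial_\nu\psi+\beta\psi=-lu,\qquad\psi(0)=0 .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:diff}}

Write $\gamma=\beta+\varepsilon l$, $u_\varepsilon=u(\gamma)$ and $A_\varepsilon=A_{u,u_\varepsilon}$. The function $\psi_\varepsilon$ solves \eqref{lin} with $h=-lu$, so it is bounded in $W$ by (F1). Hence $u_\varepsilon\to u$ in $W$, and $I(u_\varepsilon)\to I(u)$ uniformly in $t$. The coefficient $q_\varepsilon=\int_0^1f'(u+\theta(u_\varepsilon-u))\,d\theta$ of $A_\varepsilon$ is bounded by $L$ and tends to $f'(u)$ in measure. By dominated convergence, $A_\varepsilon\psi\to A_0\psi$ in $L^2(Q_T)$. Finally, $d=\psi_\varepsilon-\psi$ solves
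\[
d_t-\Delta d=A_\varepsilon d+(A_\varepsilon-A_0)\psi,\qquad
\partial_\nu d+\gamma d=-\varepsilon l\psi,\qquad d(0)=0,
\]
so $\|d\|_W\to0$ by (F1). \qed

\subsection{The adjoint and optimality systems}

The adjoint state of $\beta$ is $\varphi=p_{\beta,\beta}$. By Lemma~\ref{lem:bounds}, it satisfies $|\varphi|\le P$ and is the unique solution of
\begin{equation}
\label{adj}
\begin{gathered}
-\varphi_t-\Delta\varphi=\frac{\lambda f'(u)\varphi}{I(u)^2}-\frac{2\lambda f'(u)}{I(u)^3}\int_\Omega f(u)\varphi\,dx+1\quad\text{in }Q_T,\\
\partial_\nu\varphi+\beta\varphi=0\quad\text{on }S_T,\qquad\varphi(T)=0,
\end{gathered}
\end{equation}
where $u=u(\beta)$.

\begin{lemma}
\label{lem:proj}
Under (H1)--(H4), every optimal control satisfies
\begin{equation}
\label{proj}
\beta=\min\Big(\max\Big(\frac{u\varphi}{2},m\Big),M\Big)\quad\text{a.e. on }S_T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\beta\in U_M$ be the right-hand side of \eqref{proj}, and take $l=\widehat\beta-\beta$. Since $\widehat\beta$ is the point of $[m,M]$ nearest to $u\varphi/2$, we have $l\,(2\widehat\beta-u\varphi)\le0$. Theorem~\ref{thm:diff}, and Lemma~\ref{lem:incr} with $\gamma=\beta$ and $z=\psi$, give
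\[
0\le\lim_{\varepsilon\downarrow0}\frac{J(\beta+\varepsilon l)-J(\beta)}{\varepsilon}
=\int_{Q_T}\psi+2\int_{S_T}\beta l
=\int_{S_T}l\,(2\beta-u\varphi)\le-2\int_{S_T}l^2 .
\]
Therefore $l=0$.
\end{proof}

The \emph{optimality system} consists of \eqref{state}, \eqref{adj} and \eqref{proj}, with unknowns $(u,\varphi,\beta)\in W\times W\times U_M$. It has a solution by Theorem~\ref{thm:exist} and Lemma~\ref{lem:proj}.

\begin{remark}
\label{rem:corr}
This system differs from the one printed in [ST] in two ways. First, the projection there is applied to $-u\varphi/2$. The sign in \eqref{proj} is dictated by the boundary datum $-lu$ in \eqref{sens}, and agrees with \citet[Eq.~(3.12)]{CM}. Second, [ST] also imposes $\varphi(0)=0$, although \eqref{adj} already determines $\varphi$. That condition fails in general. If $f$ and $\beta$ are constant, testing \eqref{adj} with the positive first Robin eigenfunction $e_1$ gives $\int_\Omega\varphi(0)e_1>0$.
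\end{remark}

\section{Uniqueness of the optimal control}
\label{sec:5}

With the constants \eqref{const}, define
\[
m_0=\frac{RP}{2}=\frac T2\Big(\|u_0\|_\infty+\frac{\lambda f(0)T}{a^2}\Big)e^{2KT}.
\]

\begin{theorem}
\label{thm:unique}
Assume (H1)--(H3) and $m\ge m_0$. Then the constant $m$ is the only optimal control. If (H4) also holds, the optimality system has exactly one solution.
\end{theorem}

\begin{proof}
Let $\gamma\in U_M$, $u=u(m)$ and $p=p_{m,\gamma}$. Since $|up|\le RP\le2m$, formula \eqref{incr} gives
\[
J(\gamma)-J(m)=\int_{S_T}(\gamma-m)(\gamma+m-up)\ge\int_{S_T}(\gamma-m)^2 .
\]
This proves the first claim. Any solution of the optimality system has $|u\varphi|\le RP\le2m$, so \eqref{proj} forces $\beta=m$. Lemma~\ref{lem:bounds} then determines $u$ and $\varphi$.
\end{proof}

\begin{remark}
For a prescribed $\beta$, the pair of equations \eqref{state}, \eqref{adj} is uniquely solvable with no condition on $m$, by Lemma~\ref{lem:bounds}. The condition $m\ge m_0$ is used only to identify $\beta$. Since $m_0\to0$ as $T\to0$, it also holds for any given $m>0$ when $T$ is small enough.
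\end{remark}

\begin{remark}
The second half of the proof uses only the size of $u\varphi$. So for $m\ge m_0$ the system as printed in [ST] also has at most one solution. The largeness condition used there has the form $m\ge\frac12\|u\|_\infty\|\varphi\|_\infty+c$, and any solution that satisfies it has $\beta=m$ as well.
\end{remark}

\section{An example with two optimal controls}
\label{sec:6}

We now show that the condition on $m$ cannot be deleted from Theorem~\ref{thm:unique}. We choose a conductivity for which there is a hot and a cold steady state. Slight extra cooling of the hot state gains little, whereas a short period of strong cooling switches the conductor to the cold regime for good.

\begin{theorem}
\label{thm:example}
Let $\Omega=(0,1)$, $T=1000$, $m=1/20$ and $M=1$. There exist $\lambda>0$, a smooth Lipschitz function $f:\mathbb{R}\to[1,2]$ and a smooth positive $u_0$ on $[0,1]$ for which \eqref{P} has at least two solutions. The optimality system then also has at least two solutions.
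\end{theorem}

\begin{proof}
We start from provisional data and rescale at the end. Let $\lambda=1$, and let $f:\mathbb{R}\to[1,2]$ be smooth, with $f=2$ on $(-\infty,6]$ and $f=1$ on $[7,\infty)$. Then $1/4\le F\le2$. Moreover, $F(z)=1$ if $z\ge7$ throughout $\Omega$, and $F(z)=1/2$ if $z\le6$ throughout $\Omega$. The functions
\[
\zeta=\tfrac12x(1-x)+10,\qquad\eta=\tfrac12x(1-x)+\tfrac12
\]
solve $-z''=1$ with Robin coefficients $m$ and $1$, respectively. Take $u_0=\zeta$, so that $u(m)=\zeta$. Put
\[
H(\beta)=E(m)-E(\beta),\qquad C(\beta)=\int_{S_T}(\beta^2-m^2),\qquad D(\beta)=\int_{S_T}(\beta-m),
\]
and note that $0\le D\le10\,C$.

\smallskip
\emph{Step 1: there is $\delta>0$ such that $H(\beta)\le1000\,C(\beta)$ whenever $D(\beta)\le\delta$.}
Let $w$ solve
\[
w_t=w_{xx},\qquad\partial_\nu w+\beta w=10(\beta-m),\qquad w(0)=0 .
\]
By (F2), $w$ lies between $0$ and the solution with Neumann datum $10(\beta-m)$. The Neumann heat kernel $1+2\sum_{k\ge1}e^{-k^2\pi^2t}\cos k\pi x\cos k\pi\xi$ is at most $1+(\pi t)^{-1/2}$. H\"older's inequality with exponents $3/2$ and $3$, together with $0\le\beta-m\le1$, gives
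\[
w(x,t)\le10\sum_{\xi\in\{0,1\}}\int_0^t\Big(1+\frac{1}{\sqrt{\pi(t-\tau)}}\Big)\big(\beta(\xi,\tau)-m\big)\,d\tau\le c\,D(\beta)^{1/3}.
\]
For small $D(\beta)$ we thus have $\zeta-w\ge7$. Then $\zeta-w$ solves \eqref{state}, so it equals $u(\beta)$. It follows that $A_{u(m),u(\beta)}=0$, and (F2) gives $p_{m,\beta}\le\zeta$. Since $\zeta=10$ on $\partial\Omega$, formula \eqref{incr} yields $H(\beta)\le100\,D(\beta)\le1000\,C(\beta)$.

\smallskip
\emph{Step 2: some $\gamma\in U_M$ has $H(\gamma)>1000\,C(\gamma)$.}
Let $\gamma=1$ for $t<2$ and $\gamma=m$ afterwards, so that $C(\gamma)<4$. Write $v=u(\gamma)$. The function $y=(2+19e^{-t})\eta$ satisfies
\[
y_t-y_{xx}\ge2,\qquad\partial_\nu y+y=0,\qquad y(0)\ge\zeta .
\]
By (F2), $v\le y<14$ for $t\le2$, and $v(2)\le y(2)<3<\zeta/2$. For $t\ge2$, solve the linear problem with source $1/2$, Robin coefficient $m$ and initial value $v(2)$. By (F2), its solution is at most $\zeta/2<6$. It therefore solves the nonlinear equation, and equals $v$ by uniqueness. Since $\zeta\ge10$,
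\[
H(\gamma)=\int_{Q_T}(\zeta-v)\ge-8+5(T-2)>4000>1000\,C(\gamma).
\]

\smallskip
\emph{Step 3: two minimizers.}
Let $\rho$ be the supremum of $H/C$ over $U_M\setminus\{m\}$. By Step~2, $\rho>1000$. By Step~1, a maximizing sequence eventually satisfies $D(\beta_n)>\delta$, and hence $C(\beta_n)>\delta/10$. As $H$ is bounded, $\rho$ is finite. Let $\beta^*\in U_M$ be the weak limit in $L^2(S_T)$ of a subsequence. Then $D(\beta^*)\ge\delta$, so $\beta^*\ne m$.

The functional $C-H/\rho$ is nonnegative on $U_M$ and tends to $0$ along $(\beta_n)$. It is weakly sequentially lower semicontinuous, by the proof of Theorem~\ref{thm:exist}. So it attains its minimum $0$ at both $m$ and $\beta^*$.

Finally, replace the data $(\lambda,f,u_0)$ by $(1/\rho,\,f(\rho\,\cdot),\,\zeta/\rho)$. This divides every state by $\rho$, so the new cost satisfies $J(\beta)-J(m)=C(\beta)-H(\beta)/\rho$. Both $m$ and $\beta^*$ are optimal for it. By Lemma~\ref{lem:proj}, each gives a solution of the optimality system.
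\end{proof}

\begin{remark}
In [ST], hypothesis (H2) reads $c\le f(\xi)\le c|\xi|^{\alpha+1}+c$ with generic constants, which our example satisfies. Uniqueness fails even if the three constants are required to be equal. To see this, use instead the rescaling $16\,u(x/\ell,t/\ell^2)$ with $16\ell^3=1/\rho$. The domain becomes $(0,\ell)$, the horizon $\ell^2T$, and the controls are divided by $\ell$, while the cost increment is again $C-H/\rho$. The provisional states satisfy $u\ge\eta/4$ by (F2), so the new states are at least $2$. We may therefore modify the new conductivity below $2$, keeping it smooth with values in $[1,2]$, so that it equals $1$ on $(-\infty,1]$. It then lies between $1$ and $1+\xi^2$.
\end{remark}

\end{document}
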